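# Optimality of uniform weights in least-squares astrometry

Claude

*Autonomous unpublished manuscript*

## Abstract

*Context.* On a Poisson detector, weighted least squares (WLS) reaches the Cramér-Rao bound only if its weights are tuned to the unknown position of the source. Fixed weights are therefore sub-optimal, but the best fixed weights do not appear to have been identified.

*Aims.* We ask whether any fixed weight map outperforms unweighted least squares (LS) at every source position, and by how much.

*Methods.* We bound the nominal WLS error from below by a convex functional of the weights. This leads to a differential inequality that requires no smoothness of the weights.

*Results.* In the high resolution regime, for radially decreasing point spread functions (PSFs) and any uniform background, a bounded weight map can beat LS everywhere if and only if the detector has at least three dimensions. For a Gaussian PSF in dimensions one to three, we find the optimum over all weight maps on a large field. The best guaranteed gain is asymptotic to an explicit constant times the lowest Dirichlet eigenvalue of the field. For some core-halo PSFs, an exponential ramp beats LS by a fixed factor in every dimension.

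*Conclusions.* The choice of pixel weights exhibits a Stein phenomenon. For Gaussian images on a large field, the known inefficiency of LS is also that of the best fixed-weight scheme.

**Key words.** Astrometry, weighted least squares, Cramér-Rao bound, minimax estimation, admissibility.

## 1. Introduction

Least-squares fitting is a standard way to locate a point source, although it is not efficient under photon noise. For a bright, well sampled Gaussian image, its variance exceeds the Cramér-Rao (CR) bound by a factor of $8/(3\sqrt3)$ on a linear array (Lobos et al. 2015) and $16/9$ on a planar one (Mortensen et al. 2010).

Espinosa et al. (2018, hereafter E18) asked whether weighting removes this gap. They derived the nominal WLS variance and noted that it equals the CR bound only for weights inversely proportional to the expected counts, which depend on the true position. They then evaluated a finite collection of such weight sets and found worst-case discrepancies of 40–60% at high signal-to-noise. The ideal weights reappear in joint flux and background estimation (Vicuña et al. 2024) and in the precision formulae of Ohsawa (2026). The review by Espinosa et al. (2025) restates that fixed weights cannot be efficient at all positions. None of these works optimizes over the weights.

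In linear regression, Bryan et al. (2024) give conditions under which imperfect weights improve on LS. Our setting differs because the pattern of variances moves with the parameter being estimated. A closer analogy is the estimation of a normal mean. There the usual estimator can be improved everywhere from dimension three on (Stein 1956), for reasons tied to recurrence and superharmonic functions (Brown 1971; Stein 1981). On a large bounded region, the minimax gain is given by a Dirichlet eigenvalue (Levit 1980; Bickel 1981). Those results suggested the form of ours. They do not apply here, because their gains are obtained by trading bias for variance, whereas our criterion is the variance alone.

### 1.1. Contribution and organization

We compare LS with the whole class of fixed-weight schemes. The main tool is a lower bound on the error whose sublevel sets are convex in the weights (Theorem 1). We use it to identify the dimensions in which LS can be improved at all positions (Theorem 2). We then obtain the sharp minimax gain on a large field, and weights that approach it (Theorem 3).

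Section 2 sets up the problem, and Sect. 3 gives the general bound. Section 4 contains the main results. Section 5 treats pixels of finite size, and Sect. 6 concludes. All proofs are in the appendices.

## 2. Preliminaries and background

### 2.1. Observation model

A source of known flux $F>0$ lies at an unknown position $\theta\in\mathbb R^d$, over a known background of $B\ge0$ counts per unit volume. The cases $d=1,2,3$ describe a linear array, an image and a volumetric data set. The expected count density at $x$ is $\lambda(x-\theta)$, where $\lambda=F\phi+B$.

Throughout, the PSF $\phi$ is a radial $C^1$ probability density, with negative radial derivative away from the origin, such that
$$\int(1+|y|^3)|\nabla\phi|^2\,dy<\infty,\qquad\int|\nabla\phi|^2/\phi\,dy<\infty .$$
Gaussian profiles, finite mixtures of concentric Gaussians and Moffat profiles all qualify.

The pixels are the cubes of a regular grid of side $\Delta$. Their counts $I_i$ are independent Poisson variables, with means $\lambda_i(\theta)$ obtained by integrating $\lambda(x-\theta)$ over each pixel.

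### 2.2. The WLS estimator and the Cramér-Rao bound

The WLS estimator minimizes $\sum_iw_i(I_i-\lambda_i(\theta))^2$, where the weights $w_i\ge0$ are fixed before observing. A finite array corresponds to weights that vanish outside it. The nominal, or first-order, covariance (Fessler 1996) is
$$\Sigma_w(\theta)=\mathsf A^{-1}\mathsf M\mathsf A^{-1},\qquad \mathsf A=\sum_iw_i\nabla\lambda_i\nabla\lambda_i^T,\qquad \mathsf M=\sum_iw_i^2\lambda_i\nabla\lambda_i\nabla\lambda_i^T.\tag{1}$$
For $d=1$ this is $\sigma^2_{WLS}$ in Theorem 2 of E18. All our results concern the nominal squared error $\operatorname{tr}\Sigma_w$, taken to be infinite when (1) is undefined. The CR matrix is $\Sigma_{CR}=(\sum_i\nabla\lambda_i\nabla\lambda_i^T/\lambda_i)^{-1}$.

### 2.3. The high resolution regime

As $\Delta\to0$, the sums become integrals and the weights become a *weight map*, that is, a measurable function $w\ge0$ that is not almost everywhere zero. Define two radial probability densities and their second moments by
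$$q\propto|\nabla\lambda|^2,\qquad p\propto\lambda|\nabla\lambda|^2,\qquad s=\frac1d\int|y|^2q,\qquad t=\frac1d\int|y|^2p .$$
With $w_\theta(y)=w(\theta+y)$ and $\hat y=y/|y|$, the normalized matrices in (1) are
$$A=d\int w_\theta\,\hat y\hat y^Tq\,dy,\qquad M=d\int w_\theta^2\,\hat y\hat y^Tp\,dy .$$
Both equal the identity for LS, where $w\equiv1$. The squared error relative to LS is therefore
$$v_\theta(w)=\frac1d\operatorname{tr}(A^{-1}MA^{-1})=\int w_\theta^2\,|A^{-1}\hat y|^2\,p\,dy.\tag{2}$$
The matrix $A$ is positive definite when it is finite. Otherwise we set $v_\theta=\infty$.

Relative to the CR bound, the squared error is $\rho\,v_\theta(w)$, where $\rho=\int q^2/p$. For a Gaussian PSF with $B=0$ we have $\rho=(4/3)^{(d+2)/2}$, which gives the two factors quoted in Sect. 1.

If the source is known to lie in a field $\Theta$, the best guaranteed performance is
$$\mathcal V(\Theta)=\inf_w\,\sup_{\theta\in\Theta}v_\theta(w)\le1 .$$

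## 3. Bounding the performance of an arbitrary weight map

The problem is invariant under translations, so we would like to average a good weight map over its shifts. The matrix inverse in (2) obstructs this when $d\ge2$. We remove it by decomposing the image into lines through the source.

Write a point with density $p$ as $y=r\omega$. Here $\omega$ is uniform on the unit sphere, and $r\in\mathbb R$ is independent of $\omega$, with a symmetric law $\tilde p$. Let $\|f\|_\omega^2=\int f(r\omega)^2\,d\tilde p(r)$ and
$$P_\theta(w)=\int w_\theta\,p,\qquad Q_\theta(w)=\int w_\theta\,q,\qquad N_\theta(w)=\mathbb E_\omega\|w_\theta\|_\omega .$$

**Theorem 1.** *In every dimension, if $v_\theta(w)<\infty$, then*
$$P_\theta(w)\le N_\theta(w)\le\sqrt{v_\theta(w)}\;Q_\theta(w).\tag{3}$$
*If the first inequality is an equality for almost every $\theta$, then $w$ is constant almost everywhere.*

The proof is in Appendix A.

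*Remark 1.* The functional $N_\theta$ is a norm and $Q_\theta$ is linear. An inequality $N_\theta\le cQ_\theta$ is thus preserved when weight maps are averaged. Also, $P_\theta\le Q_\theta$ is a form of subharmonicity, which is how the dimension enters.

## 4. Application to astrometry

### 4.1. Improving on LS at every position

Write $\langle x\rangle=(1+|x|^2)^{1/2}$.

**Theorem 2.** *Let $\phi$ be as in Sect. 2.1, with any $F>0$ and $B\ge0$.*

*a) If $d\le2$, every bounded weight map with $v_\theta(w)\le1$ for all $\theta\in\mathbb R^d$ is constant almost everywhere.*

*b) If $d\ge3$ and $\delta>0$ is small enough, the map $w(x)=1-\delta\langle x\rangle^{-1/2}$ satisfies $v_\theta(w)<1$ for all $\theta\in\mathbb R^d$.*

The proof is in Appendix B.

*Remark 2.* E18 interpret non-uniform weights as prior knowledge of the position. Theorem 2 supports this reading for linear arrays and images, where a gain in one place forces a loss in another. In three dimensions the reading fails. A shallow dip in the weights, centered at an arbitrary point, lowers the error wherever the source is.

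### 4.2. The best weights for a finite field

We now take the Gaussian PSF and use its standard deviation $\sigma$ as the unit of length. The fraction of the LS variance due to source photons is
$$\alpha=\frac{F_*}{F_*+B},\qquad F_*=F\,(2\pi)^{-d/2}(2/3)^{(d+2)/2}.$$
Then $s=\frac{d+2}{2d}$ and $t=\frac{d+2}{d}\left(\frac12-\frac\alpha6\right)$. We define
$$\kappa=\frac{(s-t)^2}{2t-s}=\frac{d+2}{6d}\,\frac{\alpha^2}{3-2\alpha},\qquad\mu=\frac{2t-s}{s-t}=\frac{3-2\alpha}{\alpha}.\tag{4}$$
Let $\Lambda(\Omega)$ be the lowest Dirichlet eigenvalue of $-\nabla^2$ on $\Omega$.

**Theorem 3.** *Consider a Gaussian PSF, $d\in\{1,2,3\}$, $F>0$ and $B\ge0$. Allow all weight maps, bounded or not.*

*a) For every nonempty bounded convex open set $\Omega$, as $L\to\infty$,*
$$\mathcal V(L\Omega)=1-\frac{\kappa\,\Lambda(\Omega)}{L^2}+o(L^{-2}).\tag{5}$$
*In particular $\mathcal V(\mathbb R^d)=1$, so LS is minimax on the whole space.*

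*b) If $d\le2$, every weight map with $v_\theta(w)\le1$ for all $\theta$ is constant almost everywhere.*

The proof is in Appendix C.

*Remark 3.* The coefficient in (5) is approached by $w=u^{-1/\mu}$, where $u$ is the fundamental Dirichlet mode of a slightly enlarged field. For a source-dominated image on a linear field of length $\ell\gg\sigma$, the weights are approximately $1/\cos(\pi x/\ell)$, capped near the ends. The relative reduction in variance is then asymptotic to $\pi^2\sigma^2/(2\ell^2)$.

### 4.3. A PSF for which LS is not minimax

One might expect symmetry alone to make uniform weights minimax. It does not.

**Proposition 1.** *In any dimension, let $\phi\propto e^{-|y|^2/2}+R^{-d/2}e^{-|y|^2/(2R^2)}$. If $R$ is large and $B/F$ is small enough, then for all small $b\ne0$ the ramp $w(x)=e^{b\cdot x}$ has $v_\theta(w)$ equal to a constant smaller than one.*

The proof is in Appendix D. Boundedness therefore cannot be dropped from Theorem 2a, and Theorem 3 does not extend to every PSF.

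## 5. Analysis for pixel arrays

### 5.1. Finite pixel size

We return to the discrete expression (1). For the linear array of E18, the optimality of LS holds at every resolution, including the undersampled case.

**Proposition 2.** *Let $d=1$ and $\Delta>0$, with $\phi$ as in Sect. 2.1. Among bounded weight sequences, the uniform one minimizes $\sup_{\theta\in\mathbb R}\Sigma_w(\theta)/\Sigma_{CR}(\theta)$. Every non-constant bounded sequence is strictly worse than LS at some position.*

The high resolution limit also commutes with the optimization over weights.

**Proposition 3.** *For a Gaussian PSF, fixed $F$ and $B$, and a nonempty bounded open field $\Theta$,*
$$\lim_{\Delta\to0}\ \inf_{(w_i)}\ \sup_{\theta\in\Theta}\frac{\operatorname{tr}\Sigma_w(\theta)}{\operatorname{tr}\Sigma_{CR}(\theta)}=\rho\,\mathcal V(\Theta).$$

Both proofs are in Appendix D.

### 5.2. Numerical values

Table 1 evaluates (4) for the one-dimensional setting of E18. That setting has a FWHM of 1 arcsec and a background of 626 e$^-$ per 0.2 arcsec.

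| $F$ (e$^-$) | $\alpha$ | $\mu$ | $\kappa$ | Gain on a 10 arcsec field |
|---|---|---|---|---|
| 1080 | 0.150 | 18.0 | 0.004 | 0.007% |
| 3224 | 0.345 | 6.70 | 0.026 | 0.05% |
| 20004 | 0.766 | 1.92 | 0.200 | 0.36% |
| 60160 | 0.908 | 1.31 | 0.348 | 0.62% |

**Table 1.** Constants of Theorem 3. The last column is the leading term $\kappa\pi^2\sigma^2/\ell^2$, without the remainder in (5).

## 6. Summary, conclusions, and outlook

Among bounded fixed weights, uniform weighting is admissible exactly in dimensions one and two. For Gaussian images in up to three dimensions, the best guaranteed improvement decays as the inverse square of the field size, with the constant in (4). Closing the gap to the CR bound on a large field thus requires a method that uses the data to locate the bright pixels, such as maximum likelihood or the adaptive WLS scheme of E18.

Our results concern the nominal covariance with known flux and background. We have not treated finite-count corrections or joint photometry, and Theorem 2b is proved only in the high resolution regime. It would also be useful to characterize the PSFs for which (5) holds.

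## Appendix A: Proof of Theorem 1

The first inequality in (3) is Jensen's inequality on each line. For the second, (2) reads $v_\theta=\mathbb E_\omega\big[|A^{-1}\omega|^2\|w_\theta\|_\omega^2\big]$. The Cauchy-Schwarz inequality gives
$$N_\theta^2\le v_\theta\;\mathbb E_\omega|A^{-1}\omega|^{-2}.$$

For $d=1$ the last factor is $Q_\theta^2$. For $d\ge2$, the image of the unit ball under $A$ has radial function $|A^{-1}\omega|^{-1}$. Computing its volume gives $\mathbb E_\omega|A^{-1}\omega|^{-d}=\det A$. By the Jensen and arithmetic-geometric mean inequalities,
$$\mathbb E_\omega|A^{-1}\omega|^{-2}\le(\det A)^{2/d}\le(\operatorname{tr}A/d)^2=Q_\theta^2 .$$

If $N_\theta=P_\theta$, then $w$ is almost everywhere constant on almost every line through $\theta$. If this holds for almost every $\theta$, then $w(\theta+y)=w(\theta-y)$ for almost every $(\theta,y)$. Hence $w(x)=w(x')$ for almost every pair $(x,x')$. ∎

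## Appendix B: Proof of Theorem 2

### B.1. Two identities

For a continuous integrable radial function $h$ with $\int h=0$, set
$$\mathcal Gh(y)=\frac1{|S^{d-1}|}\int_{|y|}^\infty r^{1-d}\int_{|z|>r}h(z)\,dz\,dr$$
whenever the integral converges. Radial differentiation shows that $\nabla^2\mathcal Gh=h$.

Let $k=\mathcal G(q-p)$. Since $p/q\propto\lambda$ is strictly decreasing in $|y|$, we have $\int_{|z|>r}(q-p)>0$ for every $r>0$. Thus $k>0$, and Fubini's theorem gives
$$k_0:=\int k=\frac{s-t}2,\qquad\nabla^2(k*w)(\theta)=Q_\theta(w)-P_\theta(w).\tag{B.1}$$

Next, suppose that $w_\theta=w(\theta)(1+h)$, and put
$$A_1=d\int h\,\hat y\hat y^Tq,\qquad M_1=d\int(2h+h^2)\,\hat y\hat y^Tp .$$
For $\|A_1\|\le1/2$, expanding the inverses in (2) gives
$$v_\theta=1+2\int h\,(p-q)+\int h^2p+O\big(\|A_1\|^2+\|M_1\|^2\big).\tag{B.2}$$

### B.2. Part a)

By (3), $Q_\theta\ge N_\theta\ge P_\theta$ for all $\theta$. By (B.1), $k*w$ is then a bounded continuous subharmonic function. For $d\le2$, Liouville's theorem implies that it is constant. Hence $Q_\theta=N_\theta=P_\theta$, and Theorem 1 shows that $w$ is constant.

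### B.3. Part b)

Write $w=1+\delta f$ with $f=-\langle x\rangle^{-1/2}$ and $\delta\le1/2$. For $d\ge3$,
$$\nabla^2f=\tfrac12\langle x\rangle^{-9/2}\big(d+(d-\tfrac52)|x|^2\big)\ge\tfrac14\langle x\rangle^{-5/2}.$$
Since $k>0$, it follows that $(k*\nabla^2f)(\theta)\ge c\langle\theta\rangle^{-5/2}$ for some $c>0$.

In (B.2), the function $h(y)=\delta\,(f(\theta+y)-f(\theta))/w(\theta)$ is bounded by $2\delta$. For $|y|\le\langle\theta\rangle/2$ it is also bounded by $C\delta|y|\langle\theta\rangle^{-3/2}$. The remaining $y$ have $q$-probability at most $C\langle\theta\rangle^{-3}$, because $q$ has a finite third moment. Therefore $\int h^2q\le C\delta^2\langle\theta\rangle^{-3}$.

Since $p\le Cq$, the same bound holds for $\int h^2p$, $\|A_1\|^2$ and $\|M_1\|^2$. Thus
$$v_\theta-1\le-2c\,\delta\langle\theta\rangle^{-5/2}+C\delta^2\langle\theta\rangle^{-3}.$$
For small $\delta$ this is negative at every $\theta$. ∎

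## Appendix C: Proof of Theorem 3

Let $p_\tau$ be the density proportional to $|y|^2e^{-|y|^2/(2\tau)}$. For the Gaussian PSF,
$$q=p_{1/2},\qquad p=\alpha\,p_{1/3}+(1-\alpha)\,p_{1/2}.$$
We may assume that $0\in\Omega$. Call a weight map *competitive at* $\theta$ if $N_\theta(w)\le Q_\theta(w)<\infty$. By Theorem 1, this holds whenever $v_\theta(w)\le1$.

We first construct good weights. For the lower bound, we show that competitive maps grow at most exponentially, and then that they grow subexponentially. This permits averaging over long distances, which yields a differential inequality with the sharp constant.

### C.1. Upper bound

Let $g\in C_c^\infty$ and $w(x)=e^{g(x/L)}$. In (B.2), uniformly in $\theta$,
$$h(y)=\frac{\nabla g\cdot y}{L}+\frac{y^T(\operatorname{Hess}g)\,y+(\nabla g\cdot y)^2}{2L^2}+O\!\left(\frac{|y|^3}{L^3}\right),$$
with derivatives evaluated at $\theta/L$. The linear term is odd, so $A_1$ and $M_1$ are $O(L^{-2})$. With $u=e^{-\mu g}$ we obtain
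$$v_\theta=1+\frac{(t-s)\nabla^2g+(2t-s)|\nabla g|^2}{L^2}+O(L^{-3})=1+\frac{\kappa}{L^2}\frac{\nabla^2u}{u}+O(L^{-3}).$$

For $\beta>1$, choose $g$ so that $u$ agrees near $\overline\Omega$ with the positive principal eigenfunction of $\beta\Omega$. Then $\nabla^2u/u=-\Lambda(\Omega)/\beta^2$ on $\Omega$. Letting $L\to\infty$ and then $\beta\downarrow1$ proves the upper bound in (5).

### C.2. Exponential ramps are not competitive

**Lemma 1.** *If $d\le3$ and $b\ne0$, then $N_0(e^{b\cdot x})>Q_0(e^{b\cdot x})$.*

*Proof.* Under $p_\tau$, the variable $r^2/\tau$ is chi-squared with $d+2$ degrees of freedom. Hence $\mathbb Ee^{zr}=\Phi(\tau z^2/2)$, where
$$\Phi(x)=\sum_{m\ge0}a_m\frac{x^m}{m!},\qquad a_m=\frac{(1+d/2)_m}{(1/2)_m},$$
and $(\cdot)_m$ is the rising factorial. Put $x=(b\cdot\omega)^2/4$, which is positive for almost every $\omega$. Then $Q_0=\mathbb E_\omega\Phi(x)$ and
$$\|e^{b\cdot y}\|_\omega^2=\alpha\,\Phi(8x/3)+(1-\alpha)\,\Phi(4x).$$
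Jensen's inequality gives $\Phi(4x)\ge\Phi(x)^2$. It thus suffices to prove $\Phi(8x/3)>\Phi(x)^2$ for $x>0$. Set $u=2x/3$.

For $d=1$, we have $\Phi(x)=e^x(1+2x)$, and
$$e^u(1+8u)-(1+3u)^2\ge u\,(3-u/2+4u^2)>0 .$$

For $d=3$, we have $\Phi(x)=e^x(1+4x+4x^2/3)$. Rounding Taylor coefficients down,
$$e^u(1+16u+64u^2/3)\ge1+17u+37u^2+29u^3+13u^4+4u^5 .$$
The right side exceeds $(1+6u+3u^2)^2$ by $u\,[(2u^2+u-2)^2+1-u]$. This is clearly positive for $u<1$. It is also positive for $u\ge1$, since then $2u^2+u-2\ge u$.

For $d=2$, we compare power series. We need, for $m\ge1$,
$$(4/3)^ma_m>2^{-m}\sum_j\binom mj a_ja_{m-j}.$$
Here $a_0,\dots,a_5=1,\,4,\,8,\,64/5,\,128/7,\,512/21$. For $m=1,2,3,4$, the left side exceeds $5,14,30,57$, while the right side is at most $4,12,28,52$.

The ratios $r_m=a_{m+1}/a_m=(m+2)/(m+1/2)$ decrease. The right side is therefore at most $b_m=a_{\lfloor m/2\rfloor}a_{\lceil m/2\rceil}$. We have $(4/3)^5a_5>102.7>102.4=b_5$. Induction finishes the proof, because for $m\ge5$
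$$b_{m+1}/b_m=r_{\lfloor m/2\rfloor}\le\tfrac43r_m .$$
Indeed, $r_2=\frac85<\frac43\cdot\frac{14}{11}$ covers $m=5$, and $r_3=\frac{10}7<\frac43\cdot\frac65$ covers $m=6,7$. Finally, $r_4=\frac43$ covers $m\ge8$. ∎

### C.3. Growth of competitive weight maps

Let $H_\theta(w)=\int w_\theta(y)\,e^{-0.9|y|^2}dy$. In Lemmas 2 and 4, constants depend only on $d$ and $\alpha$.

**Lemma 2.** *If $w$ is competitive on the closed unit ball around $\theta$, then $H_\theta\le CQ_\theta$.*

*Proof.* For $f\ge0$, Cauchy-Schwarz on each line gives
$$\int w_\theta\,f\,p\le N_\theta\,\sup_\omega\|f\|_\omega.\tag{C.1}$$
Fix $0<\delta<1/2$ and write $m=\int_{|y|<\delta}w_\theta$. Since $p\ge c|y|^2e^{-3|y|^2/2}$, the function $f=e^{-0.9|y|^2}\mathbf 1_{|y|\ge\delta}/p$ has bounded line norms. Thus $H_\theta\le m+C_\delta Q_\theta$.

Now take a unit vector $z$ and apply (C.1) at $\theta+z$ with $f=\mathbf 1_{|y+z|<\delta}/p$. Each line meets this ball in a segment of length at most $2\delta$, on which $p$ is bounded below. Hence
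$$m\le C\sqrt\delta\,Q_{\theta+z}<\infty,$$
with $C$ independent of $\delta$. Also $Q_{\theta+z}\le CH_\theta$, by comparing the kernels. So $H_\theta$ is finite and satisfies $H_\theta\le C\sqrt\delta\,H_\theta+C_\delta Q_\theta$. Choose $\delta$ small. ∎

Under the same hypothesis, Lemma 2 gives
$$|\nabla_\theta Q_\theta|\le CQ_\theta,\qquad\int_{|y|>R}w_\theta\,q\le Ce^{-R^2/20}Q_\theta,\qquad C^{-1}Q_\theta\le\int_{|y|<R_1}w_\theta\le CQ_\theta.\tag{C.2}$$
The first two bounds follow by comparing kernels. The third follows from the second and Lemma 2, for a large fixed $R_1$.

**Lemma 3.** *Let $d\le3$ and $L_n\to\infty$. Suppose that $w_n$ is competitive on $L_n\Omega$ and $Q_0(w_n)=1$. Then $f_n(x)=L_n^{-1}\log Q_{L_nx}(w_n)$ tends to zero locally uniformly on $\Omega$.*

The proof extracts an exponential from any counterexample, in the spirit of Choquet & Deny (1960).

*Proof.* By (C.2), the $f_n$ are eventually uniformly Lipschitz on each compact subset, and $f_n(0)=0$. Suppose that a subsequence converges to a non-constant limit $f$. Then $f$ has a non-zero gradient at some point $z$.

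Take closed balls $D\subset D'\subset\Omega$ of different radii centered at $z$. For large $K$, the function $f(x)-K|x-z|^2$ attains its maximum over $D'$ at an interior point $x_0$ of $D$, and $x_0\ne z$. Put
$$\psi(x)=K|x-z|^2+|x-x_0|^2 .$$
Then $x_0$ is the unique maximizer of $f-\psi$ on $D'$, and $b=\nabla\psi(x_0)\ne0$. Define
$$\tilde w_n(y)=Z_n^{-1}\int_{L_nD}e^{-L_n\psi(\theta/L_n)}\,w_n(\theta+y)\,d\theta,$$
with $Z_n$ chosen so that $\tilde w_n(0)=1$.

Consider the measure $Z_n^{-1}e^{-L_n\psi(x/L_n)}w_n(x)\,dx$ on $L_nD'$. By (C.2), the mass of $w_n$ within distance $R_1$ of $\theta$ is $\exp(L_nf(\theta/L_n)+o(L_n))$, uniformly on $L_nD'$. After rescaling by $L_n$, the measure therefore converges to the unit mass at $x_0$.

For bounded $y$,
$$L_n\big[\psi(x/L_n)-\psi((x-y)/L_n)\big]=\nabla\psi(x/L_n)\cdot y+O(1/L_n).$$
Substituting $x=\theta+y$ now shows that $\tilde w_n(y)\to e^{b\cdot y}$ locally uniformly.

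By Minkowski's inequality, $\tilde w_n$ is competitive on the closed unit ball for large $n$. The tail bound in (C.2) then gives $Q_0(\tilde w_n)\to Q_0(e^{b\cdot y})$. Fatou's lemma yields $N_0(e^{b\cdot y})\le Q_0(e^{b\cdot y})$, contradicting Lemma 1. ∎

### C.4. The differential inequality

For small $\epsilon>0$, let $\eta(x)=e^{-\langle\epsilon x\rangle}$. Then $|\nabla\eta|\le\epsilon\eta$ and $|\nabla^2\eta|\le C\epsilon^2\eta$.

**Lemma 4.** *Let $w$ be a weight map with $\int w\eta<\infty$, and let $0\le\nu\le1$. Put*
$$W=k_0^{-1}\,k*\eta*w,\qquad E(\theta)=\min\big\{(N_\theta-(1-\nu)Q_\theta)_+,\;H_\theta\big\}.$$
*Then, everywhere,*
$$k_0\nabla^2W\ge(1-C\epsilon)\left(\nu W+\frac t2\frac{|\nabla W|^2}{W}\right)-C\,\eta*E.\tag{C.3}$$

*Proof.* Let $\bar w=\eta*w$. The ratio $\bar w(x+y)/\bar w(x)$ lies between $e^{-\epsilon|y|}$ and $e^{\epsilon|y|}$. The kernels $k$, $p$ and $q$ have Gaussian tails. Hence $W(x)$ and $Q_x(\bar w)$ both equal $(1+O(\epsilon))\,\bar w(x)$. Moreover $|\nabla W|\le\epsilon W$.

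We first represent $\nabla W$ by functions that are odd on each line. Let $j(y)=\int_{|y|}^\infty r\,p(r)\,dr$, where $p(r)$ is the value of $p$ at radius $r$. Then $\nabla j=-yp$ and $\int j=t$. We can therefore define
$$\Gamma=\nabla\mathcal G(j-tk/k_0).$$
This vector field is odd, and the formula for $\mathcal G$ gives $|\Gamma(y)|\le C|y|e^{-0.95|y|^2}$. Since $tk/k_0=j-\nabla^2\mathcal G(j-tk/k_0)$, integration by parts gives
$$t\,\nabla W(x)=\int y\,p(y)\,\bar w(x+y)\,dy+\int\Gamma(y)\,\nabla^2\bar w(x+y)\,dy.\tag{C.4}$$

Fix $x$ and set $\xi=\nabla W(x)/W(x)$, so that $|\xi|\le\epsilon$. Define
$$a_\theta(y)=\xi\cdot y+\frac{\nabla^2\eta}{\eta}(x-\theta)\,\frac{\xi\cdot\Gamma(y)}{p(y)},\qquad\zeta(y)=\frac{d\,t}2(\xi\cdot\hat y)^2+C_1\epsilon^2|\xi|^2 .$$
The bounds on $\Gamma$ and $p$ show that $|\Gamma|/p$ has finite line norm. Hence
$$\|a_\theta\|_\omega^2\le d\,t\,(\xi\cdot\omega)^2+C\epsilon^2|\xi|^2 .$$
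On each line, $a_\theta$ is odd and $\zeta$ is constant. For a large fixed $C_1$ and small $\epsilon$, we obtain
$$\|1-\zeta+a_\theta\|_\omega^2=(1-\zeta)^2+\|a_\theta\|_\omega^2\le1 .$$

Let $S(\theta)=\int w_\theta\,(a_\theta-\zeta)\,p$. By (C.1), $S(\theta)+P_\theta\le N_\theta$. Comparing kernels also gives $S(\theta)+P_\theta\le CH_\theta$. Together these imply
$$S(\theta)\le(1-\nu)Q_\theta-P_\theta+CE(\theta).$$

Integrate this inequality against $\eta(x-\theta)\,d\theta$. By (C.4), the left side becomes
$$t\,\xi\cdot\nabla W(x)-\int\bar w(x+y)\,\zeta(y)\,p(y)\,dy=(1+O(\epsilon))\,\frac t2|\xi|^2W(x).$$
By (B.1), the right side becomes $k_0\nabla^2W(x)-\nu Q_x(\bar w)+C(\eta*E)(x)$. This proves (C.3). ∎

With the constant of (C.3), define $\mu_\epsilon$ by $1+\mu_\epsilon=(1-C\epsilon)\,t/(s-t)$. Then $\mu_\epsilon\to\mu>0$ as $\epsilon\to0$. For small $\epsilon$, the positive smooth function $U=W^{-\mu_\epsilon}$ satisfies
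$$-\frac{\nabla^2U}{U}\ge\frac{\mu_\epsilon}{k_0}\left((1-C\epsilon)\,\nu-C\,\frac{\eta*E}{W}\right).\tag{C.5}$$

### C.5. Part b)

Here $w$ is competitive everywhere. Lemma 3, applied to a constant sequence, gives $\log Q_\theta=o(|\theta|)$. By (C.2), $\int w\eta<\infty$.

Apply (C.5) with $\nu=0$, so that $E=0$. The function $U$ is positive and superharmonic, and hence constant when $d\le2$. Thus $\eta*(Q-P)=k_0\nabla^2W=0$. Since $Q\ge N\ge P$, we get $N=P$ almost everywhere. Theorem 1 shows that $w$ is constant.

### C.6. Lower bound in part a)

Suppose that, along a sequence $L\to\infty$, there are maps $w=w_L$ with $v_\theta(w)\le1-\gamma/L^2$ on $L\Omega$, where $\gamma>0$. We must show that $\gamma\le\kappa\Lambda(\Omega)$.

By Theorem 1, $N_\theta\le(1-\nu)Q_\theta$ on $L\Omega$, with $\nu=\gamma/(2L^2)$. Normalize so that $Q_0=1$. Fix $0<\beta_0<\beta_1<\beta_2<1$ and write $\Omega_i=\beta_iL\Omega$. Fix a small $\epsilon$, and apply Lemma 4 to the truncation $w^\circ=w\mathbf 1_{\Omega_2}$.

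Lemma 3 and (C.2) give
$$Q_\theta(w)=e^{o(L)}\ \text{on }\Omega_2,\qquad\int w^\circ=e^{o(L)},\qquad W\ge e^{-o(L)}\ \text{on }\Omega_0 .$$
For $\theta\in\Omega_1$, monotonicity of $N_\theta$ and the tail bound in (C.2) yield
$$E(\theta)\le Q_\theta(w-w^\circ)\le e^{-cL^2+o(L)}.$$
For $x\in\Omega_0$ and $\theta\notin\Omega_1$, we have $\eta(x-\theta)\le e^{-c\epsilon L}$. Moreover $\int E\le\int H_\theta(w^\circ)\,d\theta=e^{o(L)}$. Hence $(\eta*E)/W$ is exponentially small in $L$, uniformly on $\Omega_0$.

Equation (C.5) now gives
$$-\frac{\nabla^2U}{U}\ge\frac{\mu_\epsilon(1-C\epsilon)\,\gamma-o(1)}{(s-t)L^2}\qquad\text{on }\Omega_0 .$$
Barta's (1937) inequality states that if $U>0$ and $-\nabla^2U\ge aU$ on a bounded domain, then $a$ is at most its lowest Dirichlet eigenvalue. Here that eigenvalue is $\Lambda(\Omega)/(\beta_0L)^2$. Letting $L\to\infty$, then $\epsilon\to0$ and $\beta_0\uparrow1$, we conclude that
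$$\gamma\le\frac{s-t}{\mu}\,\Lambda(\Omega)=\kappa\Lambda(\Omega).$$

Finally, $1\ge\mathcal V(\mathbb R^d)\ge\mathcal V(L\Omega)\to1$. ∎

## Appendix D: Proofs of Propositions 1–3

### D.1. Proof of Proposition 1

Translating a ramp only multiplies it by a constant, so $v_\theta$ does not depend on $\theta$. Equation (B.2) with $h=e^{b\cdot y}-1$ gives
$$v_\theta=1+(2t-s)|b|^2+O(|b|^4).$$
It suffices to show that $2t<s$. By continuity we may take $B=0$.

Write $\chi=e^{-|y|^2/2}$ and $\chi_R=R^{-d/2}\chi(y/R)$. As $R\to\infty$, both $\chi_R$ and $\nabla\chi_R$ tend to zero uniformly. All terms that mix core and halo thus vanish from the integrals defining $s$ and $t$. The pure halo terms satisfy
$$\int|\nabla\chi_R|^2\to0,\qquad\int|y|^2|\nabla\chi_R|^2=\int|y|^2|\nabla\chi|^2,\qquad\int(1+|y|^2)\,\chi_R|\nabla\chi_R|^2\to0 .$$
Therefore $s\to(d+2)/d$ and $t\to(d+2)/(3d)$, and $2t<s$ for large $R$. ∎

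### D.2. Proof of Proposition 2

Fix $\theta$, and define probability vectors on $\mathbb Z$ by $q_i\propto\lambda_i'(\theta)^2$ and $p_i\propto\lambda_i(\theta)\lambda_i'(\theta)^2$. Both have finite second moments, by Cauchy-Schwarz on each pixel. At the positions $\theta+m\Delta$, the LS variance and the CR bound do not depend on the integer $m$. The ratio of the WLS and LS variances there is
$$v_m=\sum_ip_iw_{i+m}^2\Big/\Big(\sum_iq_iw_{i+m}\Big)^2 .$$

Suppose that $v_m\le c^2<1$ for all $m$. Then $\sum_ip_iw_{i+m}\le c\sum_iq_iw_{i+m}$. Multiply by $(1+\epsilon|m|)^{-2}$ and sum over $m$. A shift by $i$ changes this factor by a ratio of at most $(1+\epsilon|i|)^2$, so
$$\sum_ip_i(1+\epsilon|i|)^{-2}\le c\sum_iq_i(1+\epsilon|i|)^2 .$$
Letting $\epsilon\to0$ gives a contradiction. Thus $\sup_mv_m\ge1$ for every $\theta$, which proves the first claim.

For the second claim, place $\theta$ on a pixel edge. Then $p$ and $q$ are strictly positive and, by symmetry, have the same mean. The sequence $k_i=\sum_j(j-i)_+(q_j-p_j)$ is therefore summable, and its second difference is $q_i-p_i$.

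If $v_m\le1$ for all $m$, the bounded sequence $\sum_ik_iw_{i+m}$ is convex in $m$, and hence constant. It follows that
$$\sum_ip_iw_i=\sum_iq_iw_i\ge\Big(\sum_ip_iw_i^2\Big)^{1/2},$$
which forces $w$ to be constant. ∎

### D.3. Proof of Proposition 3

Regard pixel weights as step functions. Let $\lambda^\Delta_\theta$ and $G^\Delta_\theta$ be the pixel averages of $\lambda(x-\theta)$ and $\nabla\lambda(x-\theta)$. Powers of $\Delta$ cancel in (1), so we may take
$$\mathsf A_\theta=\int w\,G_\theta^\Delta(G_\theta^\Delta)^T,\qquad\mathsf M_\theta=\int w^2\lambda_\theta^\Delta\,G_\theta^\Delta(G_\theta^\Delta)^T .$$
The pixel averages converge locally uniformly. By Cauchy-Schwarz, the pixel Fisher matrix is bounded by the continuous one. Hence $\Sigma_{CR}$ converges uniformly on $\Theta$.

Fix distinct $\theta_1,\theta_2\in\Theta$. Every point is at distance at least $|\theta_1-\theta_2|/2$ from one of them. For small $\Delta$, and also in the limit, we therefore have
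$$\sum_{j=1}^2\lambda^\Delta_{\theta_j}|G^\Delta_{\theta_j}|^2\ge ce^{-1.6|x|^2},\qquad\sup_{\theta\in\Theta}|G^\Delta_\theta|^2\le Ce^{-0.9|x|^2}.\tag{D.1}$$

For the lower limit, take weights $w^\Delta$ with $\sup_\Theta\operatorname{tr}\Sigma_w$ bounded. Normalize them so that $\operatorname{tr}\mathsf A_{\theta_1}+\operatorname{tr}\mathsf A_{\theta_2}=1$. Since $\operatorname{tr}\mathsf M\le(\operatorname{tr}\mathsf A)^2\operatorname{tr}\Sigma_w$, the first bound in (D.1) shows that they are bounded in $\mathcal H=L^2(e^{-1.6|x|^2}dx)$.

Pass to a weak limit $w\ge0$. By the second bound in (D.1), each $\mathsf A_\theta$ converges to its continuous counterpart. In particular $w\ne0$. Weak lower semicontinuity on bounded sets, applied to
$$\operatorname{tr}\Sigma_w(\theta)=\int w^2\lambda^\Delta_\theta\,|\mathsf A_\theta^{-1}G^\Delta_\theta|^2,$$
shows that the lower limit is at least $\rho\,\mathcal V(\Theta)$.

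For the upper limit, take a map $w$ with $\sup_\Theta v_\theta(w)<\infty$. By (D.1), $w\in\mathcal H$, so its matrix $\mathsf A_\theta$ is continuous and positive definite on $\overline\Theta$. Replacing $w$ by $\min(w,m)\mathbf 1_{|x|<m}$ decreases $\mathsf M_\theta$, and changes $\mathsf A_\theta$ by a uniformly vanishing amount as $m\to\infty$.

We may thus assume that $w$ is bounded with compact support. Its pixel averages converge in $L^2$, so the covariances converge uniformly on $\Theta$. The upper limit is therefore at most $\rho\,\mathcal V(\Theta)$. ∎
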